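# A Butterfly Effect in Housing Markets and the Cost of Learning the Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for learning the core of a housing market charge every player for the smallest preference gap of any player. We ask whether one player's uncertainty really matters to the others in a typical market. With $N$ players and independent uniform preferences, we prove that it does: resampling the ranking of a single player changes the core allocation of a constant fraction of the market. Under serial dictatorship, which has the same distribution of ranks, only $O(\log N)$ players are affected in expectation. We use this sensitivity to determine the cost of learning the core from bandit feedback. The smallest achievable expected fraction of misallocated players in round $T$ is $\Theta(\min\{1,N^2/\sqrt T\})$, with no logarithmic factors. Learning nearly all of the core therefore takes $\Theta(N^4)$ rounds, the same order as learning all of it. For $T\ge N^3$, the optimal core regret per player is $\widetilde\Theta(\min\{T/N,N\sqrt T\})$.

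## 1 Introduction

In the housing market of Shapley and Scarf (1974), each agent owns one indivisible good and ranks all the goods. Under strict preferences the market has a unique core matching (Roth and Postlewaite 1977), which the Top Trading Cycle (TTC) algorithm computes. Lin (2025) introduced a bandit version in which agents (players) learn their preferences over goods (arms) from noisy rewards, and proved a core regret bound of $O(N\log T/\Delta_{\min}^2)$ for each player. Here $\Delta_{\min}$ is the smallest gap between two utilities of any one player.

The matching lower bound in that paper uses a specially built market in which all players trade in one cycle. It leaves open whether a near-tie for one player harms the others in an ordinary market. If utilities are independent and uniform on $[0,1]$, then $\Delta_{\min}$ has order $N^{-3}$, and the upper bound is trivial for the first $N^7$ rounds. One might expect an unresolved comparison to disturb only a few trading cycles, so that most players could be settled long before the last comparison is.

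We show that this expectation is false, and we find the true rates. The results are the following.

- **Sensitivity.** Resampling one ranking makes at least $\varepsilon N$ other players lose their first choice, with probability $1-O(\varepsilon^\gamma)$ for an absolute $\gamma>0$ (Theorem 1). Merely exchanging one player's top two arms has an effect of linear size with constant probability.
- **Upper bounds.** An elimination version of TTC plays a non-core matching in $O(N^2\sqrt T)$ rounds in expectation. With a different confidence parameter, its core regret per player is $\widetilde O(\min\{T/N,N\sqrt T\})$ for $T\ge N^3$ (Theorem 2).
- **Lower bounds.** Every policy misallocates an expected fraction $\Omega(\min\{1,N^2/\sqrt t\})$ of the players in round $t$, and has core regret $\Omega(\min\{T/N,N\sqrt T\})$ per player (Theorem 3).
- **Ownership versus priority.** All but a small fixed fraction of the serial dictatorship outcome can be learned in $O(N^3\log^2N)$ rounds (Proposition 1). Thus two mechanisms with the same rank distribution have polynomially different learning times.

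## 2 Related Work

**Bandit Learning in Matching Markets.** The closest work is Lin (2025), whose model and benchmark we use. Gap-dependent guarantees for two-sided markets were developed by Liu, Mania and Jordan (2020) and Kong and Li (2023). More recently, Xu et al. (2026) described the attainable logarithmic regret coefficients under serial dictatorship when first choices are distinct. Lin et al. (2026) obtained $T^{2/3}$ rates in contextual two-sided markets under a condition on the distribution of the minimum gap. These results do not determine how many players a single unresolved comparison affects in a typical housing market. Our lower bound rests on that quantity.

**Random Housing Markets.** Frieze and Pittel (1995) analyzed TTC under uniform preferences. Knuth (1996) and Abdulkadiroğlu and Sönmez (1998) proved that, at every strict profile, the core from a uniformly random endowment has the same law as serial dictatorship with a uniformly random order. Che and Tercieux (2026) extended this equivalence asymptotically to priority ranks. These results describe one outcome. We study two outcomes at neighboring profiles, where the two mechanisms behave very differently.

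**Sensitivity of Matchings.** Gonczarowski and Thomas (2024) showed by worst-case constructions that one report can affect priority-based TTC in a more complex way than it can affect deferred acceptance. Ashlagi, Kanoria and Leshno (2017) showed that one extra agent transforms a balanced random two-sided market. Our perturbation preserves both the size and the distribution of the market. In the opposite direction, Ahlberg, Deijfen and Sfragara (2024) proved that the stable matching for symmetric random edge costs changes little when a small fraction of the costs is resampled.

## 3 Problem Setting

Players and arms are both labeled $1,\dots,N$, with $N\ge2$, and player $i$ owns arm $i$. In a *random market*, the utilities $U(i,j)$ are independent and uniform on $[0,1]$. The induced rankings are then independent and uniform, and they are independent of the order statistics of the rows of $U$.

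In each round, every player may propose to one arm. A sole proposer $i$ to arm $j$ is matched to it and receives a reward $X_i(t)\sim\mathcal N(U(i,j),1)$, with independent noise. All other players receive zero. Let $\mu_t$ be the resulting matching. A policy may be centralized, observe all rewards, and know both the horizon $T$ and the distribution of $U$.

The *core matching* $\mu^*$ is the unique matching that no coalition can improve upon, weakly for all members and strictly for one, by redistributing its own arms. Following Lin (2025), the core regret of player $i$ is
$$Reg_i(T;U)=T\,U(i,\mu^*(i))-\mathbb E\Big[\sum_{t=1}^T X_i(t)\,\Big|\,U\Big].$$

**Definition 1 (Error and Average Core Regret).** In a random market, let
$$\mathrm{err}(t)=\frac1N\sum_i\mathbb P\big(\mu_t(i)\ne\mu^*(i)\big),\qquad Reg(T)=\frac1N\sum_i\mathbb E\big[Reg_i(T;U)^+\big].$$

The positive part prevents one player's gain from canceling another's loss. All implicit constants below are absolute.

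**Offline Path Procedure.** We run TTC in the sequential form known as YRMH-IGYT (Abdulkadiroğlu and Sönmez 1999). Each player, together with her arm, is *fresh*, on the *path*, or *gone*. An empty path is restarted at a fresh player. The last player of the path is the *tip*, and she *moves* by naming her favorite arm that is not gone.

- If that arm is fresh, its owner is appended to the path.
- If it is on the path, the segment from its owner to the tip trades and is gone. The preceding player, if any, is *bumped* and becomes the tip again.

A player is *discovered* when she joins the path, and her *height* is her position on it. Every cleared cycle is a top trading cycle, so the procedure returns $\mu^*$ after at most $2N$ moves.

## 4 Sensitivity of the Core

We measure the change in the core by counting conflicts that no allocation can reconcile.

**Definition 2 (Contested Arm).** Let two profiles differ only in the ranking of player $i$, and let $\mu,\mu'$ be their core matchings. An arm $y$ is *contested* if $\mu(x)=y=\mu'(x')$ for distinct players $x,x'\ne i$ who both rank $y$ first. We call $x$ and $x'$ its *claimants*.

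**Theorem 1.** *There are constants $C,\gamma>0$ with the following property. In a random market, resample the ranking of one fixed player, and let $K$ be the number of contested arms. For every $N$ and every $\varepsilon\ge1/N$,*
$$\mathbb P(K\le\varepsilon N)\le C\varepsilon^\gamma .$$

*Proof Idea.* Label the players in the order in which the original run discovers them. Most players $x$ then receive arm $x+1$, and prefer to it only arms with smaller labels. In the perturbed run, the resampled player jumps to a uniformly random label. The players found there still have access to arms that they originally missed, so the path descends to small labels through a sequence of backward jumps.

A jump to $y$ usually takes that arm away from player $y-1$. When the path later reaches her, she in turn jumps to a uniformly random label. We show that nearly every such event produces at least four more, quickly enough for their number to become linear in $N$. The complete proof is in Appendix A.

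**Corollary 1.** *Let $K_i$ be the number of contested arms when player $i$ exchanges her top two arms. There are constants $c>0$ and $N_0$ such that $\mathbb P(K_i>cN)\ge1/8$ for all $N\ge N_0$.*

*Proof.* Fix the other rankings, and clear top trading cycles that avoid $i$ for as long as possible. Let $O$ be the set of remaining arms. All chains of favorites now lead to $i$, so she receives her favorite $a\in O$, and her ranking matters only through $a$. Write $K(a,b)$ for the number of contested arms between the choices $a$ and $b$.

By the equivalence with serial dictatorship stated in Section 2, she receives her first choice with probability $(N+1)/(2N)$. Hence $\mathbb E|O|=(N+1)/2$. By Jensen's inequality, her top two arms both lie in $O$ with probability
$$\frac{\mathbb E[|O|(|O|-1)]}{N(N-1)}\ge\frac14 .$$
Let $Z$ count the ordered pairs of distinct $a,b\in O$ with $K(a,b)\le cN$. For $N\ge1/c$, Theorem 1 gives $\mathbb E[Z/|O|^2]\le Cc^\gamma$. Her top two arms form such a pair with probability $\mathbb EZ/(N(N-1))\le2Cc^\gamma$. Choose $c$ to make this at most $1/8$. ∎

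## 5 Centralized Algorithm

Algorithm 1 runs the path procedure and resolves each move by phased elimination, with confidence levels in the style of Auer and Ortner (2010). While the tip experiments, the other players follow an optimistic maximum-weight matching, as in combinatorial UCB (Chen, Wang and Yuan 2013).

Let $T_{i,j}$ and $\hat U(i,j)$ be the current count and mean of all rewards observed for the pair $(i,j)$. Set
$$\mathrm{UCB}_{i,j}=\min\Big\{1,\ \hat U(i,j)+\sqrt{6\log T/T_{i,j}}\Big\},$$
with value $1$ when $T_{i,j}=0$.

> **Algorithm 1: YRMH-IGYT with Elimination**
>
> **Input:** horizon $T$ and confidence parameter $M\ge T$.
>
> 1. Run the path procedure, restarting at the smallest fresh label. When the tip $i$ must move, let $\mathcal A$ be the set of arms that are not gone. For $r=1,2,\dots$, while $|\mathcal A|>1$:
>    - Set $\epsilon_r=2^{-r}$ and $n_r=\lceil4\epsilon_r^{-2}\log(e+M\epsilon_r^2)\rceil$.
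>    - Call Test$(i,j)$ exactly $n_r$ times for each $j\in\mathcal A$.
>    - Delete each arm whose average in this phase trails another by more than $\epsilon_r$.
>
>    Player $i$ names the surviving arm.
> 2. When the procedure ends, play its matching through round $T$.
>
> **Test$(i,j)$** takes one round. Find a perfect matching $\nu$ maximizing $\sum_x\mathrm{UCB}_{x,\nu(x)}$, exchange the arms of $i$ and $\nu^{-1}(j)$, and play the result.

### 5.1 Theoretical Analysis

**Theorem 2.** *In a random market, Algorithm 1 with $M=T$ satisfies*
$$\mathbb P(\mu_T\ne\mu^*)=O\big(N^2/\sqrt T\big),\qquad\sum_{t=1}^T\mathbb P(\mu_t\ne\mu^*)=O\big(N^2\sqrt T\big).$$
*With $M=T^3$ and $T\ge N^3$, it satisfies*
$$Reg(T)=O\big(\min\{T/N,\,N\sqrt T\}\log^2T\big).$$

The proof uses two elementary facts about uniform utilities, Lemmas 5 and 6 in Appendix B.

*Proof.* Consider the offline run on the true rankings. For a move naming $b$ and another available arm $j$, let $g$ be the mover's utility gap between them. Let $r(g)$ be the first phase with $\epsilon_r<g/2$, so that $\epsilon_{r(g)}\ge g/4$.

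Draw the noise for all moves, phases and arms in advance. Let $\mathcal F$ be the event that, for some such move and arm and some $r\le r(g)$, the average noise of $j$ exceeds that of $b$ by at least $\epsilon_r$. Given $U$, one phase contributes probability at most $e^{-n_r\epsilon_r^2/4}\le1/(M\epsilon_r^2)$. One move and arm therefore contribute at most $\min\{1,22/(Mg^2)\}$. Applying Lemma 5 to each of the at most $2N$ moves gives
$$\mathbb P(\mathcal F)\le2N^2\int_0^1\min\Big\{1,\frac{22}{Mg^2}\Big\}\,dg=O\big(N^2/\sqrt M\big).\tag{1}$$

Outside $\mathcal F$, the arm $b$ is never deleted, and $j$ is deleted by phase $r(g)$, after $O(g^{-2}\log(e+Mg^2))$ tests. The arm $b$ is tested as often as its last rival. Thus the algorithm follows the offline run, and the number $\tau\le T$ of rounds spent in Step 1 satisfies
$$\mathbb E[\tau;\mathcal F^c]\le O(N^2)\int_0^1\min\Big\{T,\frac{\log(e+Mg^2)}{g^2}\Big\}\,dg=O\big(N^2\sqrt T\log(e+M/T)\big).\tag{2}$$
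The first two quantities in the theorem are at most $\mathbb P(\mathcal F)+\mathbb E[\tau;\mathcal F^c]/T$ and $T$ times this number, respectively. This proves the claims for $M=T$.

Now take $M=T^3$, and let $\Gamma=\min_\nu\sum_i(1-U(i,\nu(i)))$. By Gaussian concentration and Lemma 6, except with probability $2N^2/T^2+N/T^3$, every estimate stays within its confidence radius and $\Gamma\le3\log T$. In that case the optimistic matching has $\sum_i(1-\mathrm{UCB}_{i,\nu(i)})\le\Gamma$. At most two players depart from it, so every round of Step 1 satisfies
$$\sum_i\big(1-U(i,\mu_t(i))\big)\le2+\Gamma+\sum_i\min\Big\{1,\,2\sqrt{6\log T/T_{i,\mu_t(i)}}\Big\}.$$
By Cauchy–Schwarz, the last term sums over time to $O(N\sqrt{NT\log T})$. Outside $\mathcal F$, Step 2 has no regret. All failure events together cost $NT$ times their probability, which is $O(\sqrt T)$ by (1). Since core utilities are at most one,
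$$N\cdot Reg(T)\le O(\log T)\,\mathbb E[\tau;\mathcal F^c]+O\big(N\sqrt{NT\log T}\big).$$
The result follows from (2), from $\tau\le T$, and from $\sqrt{NT}\le\min\{T/N,N\sqrt T\}$. ∎

## 6 Regret Lower Bound

With constant probability, some player has a gap below $N^{-2}$ between her top two arms. She needs order $N^4$ rounds to resolve it. By Corollary 1, the allocation of a constant fraction of the market often depends on her answer.

**Theorem 3.** *There is a constant $c>0$ such that, for $N\ge N_0$, every policy and all $t,T\ge1$ satisfy*
$$\mathrm{err}(t)\ge c\min\{1,N^2/\sqrt t\},\qquad Reg(T)\ge c\min\{T/N,N\sqrt T\}.$$

*Proof.* Let $g_x$ be the gap between the two largest utilities of player $x$. These gaps are independent of each other and of the rankings, and $\mathbb P(g_x>u)=(1-u)^N$. Let $\Lambda(U,\mu)$ count the players $x$ such that $\mu^*(x)$ is her first choice, $g_x\ge1/(2N)$, and $\mu(x)\ne\mu^*(x)$.

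Put $\delta_t=\min\{N^{-2},t^{-1/2}\}$. The events
$$E_i=\{g_i\le\delta_t<g_x\text{ for all }x\ne i\}$$
are disjoint, and each has probability at least $N\delta_t/(2e)$. Let $U^i$ be obtained by exchanging the two largest entries of row $i$. The map $U\mapsto U^i$ preserves both the distribution of $U$ and the event $E_i$.

Let $K_i'$ count the contested arms between $U$ and $U^i$ whose two claimants both have gaps at least $1/(2N)$. Since $(1-1/(2N))^N\ge1/2$, Corollary 1 gives
$$\mathbb E[K_i'\mid E_i]\ge\mathbb E[K_i]/4=\Omega(N).$$
No matching serves both claimants of an arm, and different arms have different claimants. Hence $\Lambda(U,\mu)+\Lambda(U^i,\mu)\ge K_i'$ for every $\mu$.

On $E_i$, the laws of the first $t$ rounds under $U$ and $U^i$ have KL divergence at most $t\delta_t^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Writing $\mathbb E_U$ for expectation in the fixed instance $U$, we obtain
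$$\mathbb E_U\Lambda(U,\mu_t)+\mathbb E_{U^i}\Lambda(U^i,\mu_t)\ge K_i'/2 .$$
Integrating over $E_i$ and summing over $i$ yields
$$\mathbb E\Lambda(U,\mu_t)\ge\frac14\sum_i\mathbb E[K_i';E_i]=\Omega(N^3\delta_t).$$

The first claim follows because $\mathrm{err}(t)\ge\mathbb E\Lambda(U,\mu_t)/N$. For the second, a player whose core arm is her first choice has nonnegative expected regret in every round, and at least $1/(2N)$ whenever $\Lambda$ counts her. Therefore
$$Reg(T)\ge\frac1{2N^2}\sum_{t\le T}\mathbb E\Lambda(U,\mu_t)=\Omega(NT\delta_T).\qquad∎$$

Theorems 2 and 3 together give the rates announced in the abstract.

**Corollary 2.** *For $N\ge N_0$, taking infima over all policies,*
$$\inf\mathrm{err}(T)=\Theta\big(\min\{1,N^2/\sqrt T\}\big),\qquad\inf\sum_{t\le T}\mathrm{err}(t)=\Theta\big(\min\{T,N^2\sqrt T\}\big).$$
*Both statements remain true with $\mathbb P(\mu_t\ne\mu^*)$ in place of $\mathrm{err}(t)$. For $T\ge N^3$, $\inf Reg(T)$ equals $\min\{T/N,N\sqrt T\}$ up to a factor $O(\log^2T)$.*

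Replacing ownership by a fixed priority order removes the effect.

**Proposition 1.** *Under serial dictatorship in a random market, resampling one ranking changes at most $1+2\log N$ assignments in expectation. After $T\ge N$ rounds of round-robin exploration, serial dictatorship on the empirical rankings misallocates an expected fraction $O(N^{3/2}\log N/\sqrt T)$ of the players.*

*Proof.* After one player changes her pick, the available sets in the two runs differ by at most one exchange, and this remains so. A later player facing $u$ arms picks differently only if her favorite in the union is one of the two exchanged arms. This has probability at most $2/(u+1)$, and summing gives the first claim.

With $m=\lfloor T/N\rfloor$ samples per pair, the empirical rankings are also independent and uniform. Replace the true rankings by them one at a time. By Lemma 5, a replacement changes that player's pick with probability at most $N\int_0^1e^{-mg^2/4}dg=O(N/\sqrt m)$. Given this event, the later rankings are still independent and uniform, so at most $1+2\log N$ assignments change in expectation. Sum over the $N$ replacements and divide by $N$. ∎

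## 7 Conclusion and Discussion

In a typical housing market, a single player's ranking decides a constant fraction of the core matching. As a result, allowing a small constant fraction of errors does not reduce the order of the learning time. Several questions remain.

**Size of the Effect.** Our constants, including $\gamma$, are very small, and we have not optimized them. It would be interesting to find the limiting distribution of $K/N$, if it exists.

**Decentralized and Anytime Learning.** Theorem 3 applies to all policies, whereas Algorithm 1 is centralized and knows the horizon. We have not determined whether its rates survive without these assumptions, or the optimal core regret for $T<N^3$.

**Correlated Preferences.** If all players share one ranking, everyone keeps her own arm. How much correlation is needed to suppress the effect is open.

## A Proof of the Sensitivity Theorem

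### A.1 Regularity of a Single Run

Consider a market of $n$ players, with $n$ large. As in the stack construction of Wilson (1996), give each player an infinite *list* of independent uniform arms. Her ranking is the order of first appearance.

The path procedure now advances by *draws*. The tip reads the next entry of her list, and the draw is *void* if that arm is gone. When the path is empty, we draw an independent uniform arm and restart there if it is fresh. All draws of one run are independent and uniform.

Put $h=\lceil n^{1/4}\rceil$. A draw is *low* if it is made when the path has fewer than $h$ players.

**Lemma 1 (Regularity).** *Start with no player gone, a path of length $p_0\le n^{0.56}$, and independent uniform unread entries. With probability $1-O(n^{-0.02})$, the run is* regular*, meaning that:*

- **(R1)** *The path length never exceeds $p_0+2\lceil n^{0.55}\rceil\le n^{0.57}$.*
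- **(R2)** *At most $n^{0.6}$ cycles are cleared.*
- **(R3)** *At most $n^{0.6}$ players are discovered by low draws, and at most $n^{0.6}$ low draws occur while at least half the players are fresh.*
- **(R4)** *After any moment at which the path has length $p>h$, at most five draws hit path positions in $(p,p+n^{0.05}]$ before a draw hits a position at most $p$.*

*Proof.* Let $b=\lceil n^{0.55}\rceil$. To climb from length $p_0+b$ beyond $p_0+2b$, the run needs $b$ consecutive moves that miss the first $b$ positions. So (R1) fails with probability at most $2n(1-b/n)^b$.

While $u\ge1$ players are fresh, the expected number of hits on the first $d$ positions before the next discovery is at most $d/u$. Summing over $u$ gives at most $d(1+\log n)$. Take $d=n^{0.57}$. Under (R1), every cycle comes from such a hit, and at most $d$ cycles follow the last discovery. Markov's inequality gives (R2).

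Between successive hits on the first $h$ positions, low draws discover at most $h$ players. The expected number of low discoveries is therefore $O(h^2\log n)$. While half the players are fresh, each draw is a discovery with probability at least $1/2$, so the expected number of low draws in that period has the same bound. Markov's inequality gives (R3).

For (R4), a draw that hits a position at most $p+n^{0.05}$ hits one above $p$ with conditional probability at most $n^{0.05}/h\le n^{-0.2}$. Six such outcomes in succession have probability at most $n^{-1.2}$. Take a union bound over the at most $2n+1$ states of the path. ∎

### A.2 Coupling the Two Runs

Until Section A.6, start as in Lemma 1 with $h<p_0\le n^{0.56}$. Runs A and B use the same lists, except that the initial tip has an independent list in B. Their restart draws are independent. Call an arm *split* if the runs give it to two distinct, initially fresh players whose lists both begin with it.

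Relabel the players $1,\dots,n$ in their order of discovery in A, beginning with the initial path. The *record* is the sequence of moves and restarts of A, without its void draws. A player $x$ is *plain* if, in A:

- she is not on the initial path;
- she moves exactly once, and that move discovers $x+1$;
- fewer than $n^{0.9}$ discoveries occur while she is on the path.

In particular, A gives arm $x+1$ to each plain $x$. Let $\mathcal S$ be the set of players who are not plain. It contains $1$ and $n$.

An initially fresh player violates the second condition only by closing a cycle or being bumped. Under (R1), at most $n\cdot n^{0.57}/n^{0.9}$ players violate the third. So if A is regular,
$$|\mathcal S|\le n^{0.56}+2n^{0.6}+n^{0.67}\le2n^{0.67}.\tag{3}$$

Let $a_j(x)$ be the arm named in the $j$th move of $x$ in A, and let $G_j(x)$ be the set of arms gone at that move. Given the record, the lists are independent. The list of $x$ consists of one independent *block* per move, followed by independent uniform entries. Block $j$ has the following law: take uniform values until one falls outside $G_j(x)$, and replace that last value by $a_j(x)$. Indeed, the record requires exactly that the block consist of entries of $G_j(x)$ followed by $a_j(x)$, and each entry has weight $1/n$.

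A player is *exhausted* in B once she has read all her blocks. The initial tip is exhausted from the start, since her list in B is independent of A.

We can now generate B from independent uniform labels $W_1,W_2,\dots$, independent of the record. Draw $t$ is *free*, with value $W_t$, if the path is empty, the tip is exhausted, or $W_t\in G_j(x)$ for the tip $x$ and her current block $j$. Otherwise it is *forced*: its value is $a_j(x)$, and it ends the block. Three facts follow.

- **(F1)** If the tip $x$ is plain and not exhausted, a free draw has $W_t<x$, and a forced draw has value $x+1$.
- **(F2)** If $W_t$ is plain and the tip has label at least $W_t+n^{0.9}$, the draw is free. This holds because $W_t$ was gone in A before that tip was discovered.
- **(F3)** If $z-1$ is plain, only $z-1$ can make a forced draw with value $z$. In A, an earlier move naming $z$ would have discovered it, and a later one would have bumped $z-1$.

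From here on, time counts the draws of B, and "fresh", "path" and "gone" refer to B. The history at time $t$ consists of the record and $W_1,\dots,W_t$.

A *break* occurs when a player of height greater than $h$ is, for the first time, both exhausted and the tip. There is a break at time $0$. Let $V_t$ be the set of fresh labels at time $t$. Its boundary $\partial V_t$ is the set of $z<n$ such that exactly one of $z,z+1$ lies in $V_t$.

In the next two lemmas, $n^{-1/520}\le\theta\le\theta_0$, where $\theta_0$ is a sufficiently small absolute constant.

### A.3 The Boundary of the Fresh Set

**Lemma 2 (Small Boundary).** *Let $k\le\theta^{52}n$. Let $\kappa$ be the first time at which the $k$th break occurs, at most half the players are fresh, or the number of cycles or of low draws exceeds $n^{0.6}$. Then*
$$\mathbb E\Big[\max_{t\le\kappa}|\partial V_t|\,;\ (3)\text{ holds}\Big]=O(\theta^{26}n).$$

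*Proof.* Put $q=\lceil\theta^{26}n\rceil\ge n^{0.95}$. Call a draw *wild* if the path is empty, the tip is exhausted, or at least $2q$ fresh labels are smaller than the tip.

At a wild draw, $W_t$ is a plain label among the $q$ smallest fresh labels with conditional probability at least $q/(2n)$. Call this outcome a *drop*. By (F2) the draw is then free. The new tip is plain, is not exhausted, and has fewer than $q$ fresh labels below her own.

By (F1), the tips keep these three properties until a cycle closes, a member of $\mathcal S$ is discovered, or the tip becomes exhausted and remains the tip. The last event is a break unless that player was discovered by a low draw. One of these events separates any two drops, so the number of drops up to $\kappa$ is
$$O(k+n^{0.6}+|\mathcal S|)=O(\theta^{52}n).$$
The expected number of wild draws is at most $2n/q$ times this bound, which is $O(\theta^{26}n)$.

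The boundary initially has size one. A discovery increases its size by at most two, and does not increase it when $x$ discovers $x+1$. Every other discovery has one of three forms.

- It comes from a wild draw. These have just been counted.
- It is made by a tip in $\mathcal S$. There are at most $|\mathcal S|+n^{0.6}+1$ of these, since a player discovers again only after being bumped.
- It is a free, non-wild draw by a plain tip. By (F1), $W_t$ is then among the $2q$ smallest fresh labels. The expected number of these is at most $(2q/n)\,\mathbb E\kappa$.

Finally, without conditioning on the record, the draws of B are independent and uniform. While half the players are fresh, each is a discovery with probability at least $1/2$. Hence $\mathbb E\kappa=O(n)$. ∎

### A.4 One Break Produces Four

Set
$$\ell=\lceil\theta^{-2}\rceil,\qquad s=\lceil\theta^{-12}\rceil,\qquad m_i=\lfloor\theta^{i+2}n\rfloor\quad(1\le i\le10).$$
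Then $\ell\le s\le n^{0.03}$ and $m_{10}\ge n^{0.97}$.

A break at time $t$ is *sparse* if, at that time:

- at most $\sqrt\theta\,n$ players are not fresh;
- the path has at most $n^{0.57}$ players, and at most $n^{0.6}$ low draws have occurred;
- $|\partial V_t|\le\theta^{25}n$.

Its *window* consists of draws $t+1,\dots,t+s$. The break is *fertile* if no break occurs in its window, and the window discovers four split arms $y$, for each of which player $y-1$ breaks within $3\theta n$ discoveries after time $t$.

**Lemma 3 (Branching).** *Given a history that satisfies (3) and ends at a sparse break, the probability that B is regular and the break is not fertile is $O(\sqrt\theta)$.*

*Proof.* Let $V=V_t$, and let $p>h$ be the path length. Let $Y$ be the union of $\mathcal S$, the current path, and the values $W_u$ of all low draws so far. Then $|Y|\le3n^{0.67}$.

For $1\le i\le9$, let $L_i$ consist of the $m_i$ smallest labels of $V$. Let $\sigma_i$ be the first $u>t$ with $W_u\in L_i$, and put $y_i=W_{\sigma_i}$. Consider these conditions.

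- **(a)** The labels $W_{t+1},\dots,W_{t+s}$ are at distance more than $2h$ from each other and from $Y$, and more than $2s$ from $\partial V$.
- **(b)** For each $i$, we have $\sigma_i\le t+s$, and the rank of $y_i$ in $V$ lies in $(m_{i+1},\,m_i-n^{0.9}]$.
- **(c)** For each $i$, we have $\sigma_i>t+1$ and $W_{\sigma_i-1}\in V$.

Condition (a) fails with probability $O(s^2h/n+sh|Y|/n+s^2\theta^{25})=O(\theta)$. Since $y_i$ is uniform on $L_i$ and $sm_9/n\ge1/(2\theta)$, condition (b) fails with probability $O(\theta)$. The event $\sigma_i=t+1$ has probability at most $\theta^3$, and otherwise $W_{\sigma_i-1}$ is uniform outside $L_i$. So (c) fails with probability $O(\sqrt\theta)$. Assume all three.

*Step 1: the window discovers $y_1,\dots,y_9$.* For the draws of the window with $W_u\in V$, condition (a) makes the intervals $[W_u-s,W_u+s]$ disjoint sets of plain labels in $V$. By induction and (F1), each draw of the window does one of three things:

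- it is void, which requires $W_u\notin V$;
- it is free and discovers the center $W_u$ of a new interval;
- it is forced and discovers the next label in the tip's interval.

Hence no cycle closes, no draw is low, and no break occurs in the window.

By (c), the tip at draw $\sigma_i$, whom we call $z_i$, was discovered by the preceding draw. Her label is at least some earlier center $W_u\in V\setminus L_i$. By (b), this center exceeds $y_i+n^{0.9}$. So (F2) applies, and $z_i$ discovers $y_i$ with the first entry of her list.

The nine labels $y_i$ are distinct by (b), and their heights lie in $(p,p+s]$. Each interval $[y_i-\ell,y_i-1]$ is still fresh at time $t+s$. In particular, $z_i\ne y_i-1$.

For Steps 2–4, condition on the history at time $t+s$. Fix $y=y_i$, and put $I=[y-\ell,y-1]$.

*Step 2: the path reaches $I$ soon.* By (b), at most $m_1$ labels of $V$ are below $y+n^{0.9}$. Every discovered player makes the next draw. So if the next $\lceil2\theta n\rceil$ discoveries avoid $I$, then at least $\theta n$ draws are made meanwhile by tips with labels at least $y+n^{0.9}$. By (F2), none of these draws has $W_u\in I$. This has probability at most
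$$(1-\ell/n)^{\theta n}\le e^{-1/\theta}.$$

*Step 3: player $y-1$ reads $y$.* Consider the $4\ell$ draws after the first discovery in $I$. At most $m_1+n^{0.57}\le2\theta^3n$ labels below $y$ are not gone. With probability $1-O(\theta)$, these draws have no $W_u$ among those labels. Also $y\le\sqrt\theta\,n+m_1\le n/2$, so by Chebyshev's inequality at least $\ell$ of them have $W_u\ge y$, except with probability $O(1/\ell)$.

On these events, (F1) shows that each draw is void or forced until $y-1$ reads $y$, and that each draw with $W_u\ge y$ is forced. The path therefore advances through $I$, and $y-1$ reads $y$. At most $s+\lceil2\theta n\rceil+\ell\le3\theta n$ discoveries have occurred since time $t$.

Moreover, the first draw of $y-1$ has $W_u\ge y$ with probability $1-O(\sqrt\theta)$. In that case her list begins with $y$.

*Step 4: player $y-1$ has height greater than $h$.* By (a) and Step 1, no low draw up to time $t+s$ had $W_u\in[y-h,y-1]$. The same holds for the next $n^{0.6}$ low draws, except with probability $n^{0.6}h/n=O(\theta)$. If B is regular, (R3) shows that these include all low draws up to the discovery of $y-1$.

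All labels in $[y-h-1,y-1]$ are plain. By (F3), each $z\in[y-h,y-1]$ is discovered either by a free draw or by $z-1$. In the second case her height exceeds that of $z-1$ by one. If $y-1$ had height at most $h$, following these predecessors would lead to some $z\in[y-h,y-1]$ discovered by a low free draw. We have just excluded this.

*Step 5: four of the arms are split.* Suppose B is regular and Steps 2–4 succeed for all nine labels. A draw that hits $y_i$ on the path must precede any hit after time $t$ on a position at most $p$. By (R4), at least four of the $y_i$ are never hit while on the path.

Such an arm leaves in the same cycle as $z_i$, so B gives it to $z_i$. Run A gives it to $y_i-1$. Both lists begin with $y_i$, so the arm is split.

When $y_i-1$ reads $y_i$, that arm is neither fresh nor on the path, so it is gone. She remains the tip, is exhausted, and has height greater than $h$. This is a break. The original break is therefore fertile, and the excluded events have total probability $O(\sqrt\theta)$. ∎

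### A.5 Growth to Linear Size

**Lemma 4 (Growth).** *Let $K_0$ be the number of split arms. For every $\eta\ge1/n$,*
$$\mathbb P(K_0\le\eta n)=O(\eta^{1/1040}).$$

*Proof.* We may assume that $\eta$ is small, and hence that $n$ is large. Let $\mathcal G$ be the event that both runs are regular. Lemma 1 applies to each run separately, so $\mathbb P(\mathcal G^c)=O(n^{-0.02})$.

Let $k$ range over $1,2,4,\dots,k^*$, where $k^*$ is the first power of two that is at least $\eta n$. Put
$$\theta_k=(k/n)^{1/520},\qquad c_*=3/(2^{1/520}-1).$$
Then $(c_*+3)\theta_k=c_*\theta_{2k}$. Since $\eta$ is small, we also have $\theta_k\le\theta_0$ and $c_*\theta_k\le\sqrt{\theta_k}$.

Let $H_k$ be the event that the $k$th break occurs with at most $c_*\theta_kn$ players not fresh. The event $H_1$ always holds.

Apply Lemmas 2 and 3 with $\theta=\theta_k$. On $H_k\cap\mathcal G$, the time $\kappa$ is that of the $k$th break. By Lemma 2 and Markov's inequality, the first $k$ breaks are then all sparse, outside an event of probability $O(\theta_k)$.

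By Lemma 3, the expected number of sparse, infertile breaks among the first $k$, counted on $\mathcal G$, is $O(k\sqrt{\theta_k})$. So outside a further event of probability $O(\sqrt{\theta_k})$, at least $k/2$ of them are fertile.

Fertile breaks have disjoint windows. They therefore supply at least $2k$ distinct split arms and $2k$ distinct breaks. All these breaks occur with at most $(c_*+3)\theta_kn$ players not fresh. Thus
$$\mathbb P\Big((H_k\cap\mathcal G)\setminus\big(H_{2k}\cap\{K_0\ge2k\}\big)\Big)=O\big((k/n)^{1/1040}\big).$$
Sum this geometric series over $k\le k^*\le2\eta n$, and add $\mathbb P(\mathcal G^c)$. ∎

### A.6 Proof of Theorem 1

We may assume that $\varepsilon$ is small, and hence that $N$ is large. First suppose that $\varepsilon\ge N^{-0.04}$, and put $\delta=\varepsilon^{1/4}\ge N^{-0.01}$.

Run the procedure in the full market from an empty path until the resampled player is discovered. Her list has not been read, so this prefix is common to both profiles. Let $n$ be the number of players who are not gone.

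By symmetry, her place in the discovery order is uniform. Hence $n\ge\delta N\ge N^{0.99}$ with probability at least $1-\delta$. By symmetry, (R1) and (R3), with probability $1-O(N^{-0.02})$ her height $p_0$ satisfies
$$\lceil N^{1/4}\rceil<p_0\le2\lceil N^{0.55}\rceil.$$
Condition on a prefix with both properties. Then $\lceil n^{1/4}\rceil<p_0\le n^{0.56}$.

Delete the gone arms from the market and from all lists. The unread entries are independent and uniform on the remaining arms, so we are in the setting of Section A.2. Lemma 4 gives $K_0>2\delta n$ except with probability $O(\delta^{1/1040})$.

For each fresh player, the first entry of her original list survives the deletion with probability $n/N$. These events are independent of each other and of the reduced lists. A split arm is contested if this happens for both of its recipients. Different split arms involve disjoint pairs of players, since a list has only one first entry.

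Thus, given the reduced lists and the two runs, $K$ dominates a binomial variable with $K_0$ trials and success probability $(n/N)^2$. When $K_0>2\delta n$, its mean is at least $2\delta^4N=2\varepsilon N$. By Chebyshev's inequality, it is at most $\varepsilon N$ with probability at most $2/(\varepsilon N)=O(\delta)$. Altogether,
$$\mathbb P(K\le\varepsilon N)=O(\varepsilon^{1/4160}).$$

Finally, if $1/N\le\varepsilon<N^{-0.04}$, apply this bound with the larger value $\varepsilon^{0.04}\ge N^{-0.04}$. The theorem follows with $\gamma=0.04/4160$. ∎

## B Technical Lemmas

**Lemma 5 (Gap Sums).** *In a random market, let a player $i$ and an arm $b$ be chosen as functions of the rankings and of randomness independent of $U$. For every measurable $f\ge0$,*
$$\mathbb E\sum_{j:\,U(i,j)<U(i,b)}f\big(U(i,b)-U(i,j)\big)\le N\int_0^1f(g)\,dg .$$
*For a fixed player $i$, the choice of $b$ may also use any randomness independent of row $i$.*

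*Proof.* Condition on the variables that determine the choice. The order statistics of row $i$ keep their original law. The gap from $b$ to the arm ranked $d$ places lower has distribution $\mathrm{Beta}(d,N+1-d)$. These densities, for $d=1,\dots,N$, sum to the constant $N$. ∎

**Lemma 6 (Assignment Shortfall).** *In a random market, $\Gamma=\min_\nu\sum_i(1-U(i,\nu(i)))$ satisfies $\mathbb P(\Gamma>x)\le Ne^{-x}$.*

*Proof.* Let the players pick their favorite remaining arms in a fixed order. Their shortfalls are independent. A player facing $u$ arms has shortfall distributed as the minimum of $u$ uniform variables, which is dominated by an exponential variable of rate $u$. The sum of independent exponentials of rates $1,\dots,N$ has the law of the maximum of $N$ standard exponentials. A union bound completes the proof. ∎
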